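# The Worst-Case Cost of the Optimal Parameter in the Hermitian and Skew-Hermitian Splitting Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal parameter of the Hermitian/skew-Hermitian splitting (HSS) iteration minimizes the spectral radius of the iteration matrix. We show that, at a fixed tolerance, it can be far worse than the classical parameter $\sqrt{\lambda_{\min}\lambda_{\max}}$, and we determine by how much. Let $\kappa$ be the condition number of the Hermitian part, and measure errors in the weighted norm in which HSS is a contraction. Over positive definite matrices of all orders, the supremum of the $k$-step reduction factor at the optimal parameter is exactly $\big((\kappa^{3/2}-1)/(\kappa^{3/2}+1)\big)^k$. For matrices of order $n$ and tolerance $e^{-L}\le 1/2$, the worst-case iteration count at the optimal parameter is asymptotic to
$$\frac{\kappa^{3/2}L}{\pi}\arctan\frac{\pi n}{\kappa L}$$
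as $\kappa\to\infty$ and $n/L\to\infty$. The classical parameter never needs more than $\lceil\sqrt\kappa L/2\rceil$ steps. The lower bounds come from real matrices, and they also hold for the Euclidean norms of the error and the residual.

**Keywords:** Hermitian/skew-Hermitian splitting, optimal iteration parameter, nonnormal matrix, iteration count, lower bound.

**AMS(MOS) Subject Classifications:** 65F10, 15A60, 47A25.

## 1 Introduction

Consider a linear system $Ax=f$ with $A=H+S\in\mathbb C^{n\times n}$, where $H$ is Hermitian positive definite and $S$ is skew-Hermitian. We call such a matrix $A$ positive definite. The HSS iteration of Bai, Golub and Ng [3] solves this system for every value of a parameter $\alpha>0$. If $\kappa$ is the condition number of $H$, the choice $\tilde\alpha=\sqrt{\lambda_{\min}(H)\lambda_{\max}(H)}$ contracts a weighted norm of the error by the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ at each step.

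Since $\tilde\alpha$ minimizes only an upper bound, much effort has gone into the *optimal parameter* $\alpha^*$, which minimizes the spectral radius itself. Bai, Golub and Li [2] gave polynomial equations for $\alpha^*$ for real 2-by-2 matrices (but see Remark 2.3) and for block matrices
$$A=\begin{bmatrix}\lambda_1I&E\\-E^*&\lambda_2I\end{bmatrix},\tag{1.1}$$
and they used these equations to estimate $\alpha^*$ in general. Other parameter choices are studied in [4, 5, 8, 14]. The strongest conceivable extension of [2] would be a rule that returns $\alpha^*$ exactly for every matrix. We determine what such a rule would guarantee.

Tables 1 and 2 of [2] contain a warning: in three of the five tests, the parameter with the larger spectral radius needs fewer steps. Morikuni [9] reports a related observation. It is well known that the spectral radius can misrepresent a nonnormal iteration [6, 13], and for SOR this has led to parameters that minimize a norm instead; see [7] and its references. Powers of general contractions with a given spectrum are studied in [10, 11, 12]. These results do not say how slow an HSS iteration can be at the *global minimizer* of its spectral radius. We know of no earlier example in which $\alpha^*$ loses an unbounded factor against $\tilde\alpha$.

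We prove that replacing $\tilde\alpha$ by $\alpha^*$ replaces $\kappa^{1/2}$ by exactly $\kappa^{3/2}$ in the dimension-free guarantee (Theorem 3.1). The full loss is approached as soon as the scalar diagonal blocks of (1.1) are replaced by diagonal blocks with two distinct entries. We then find the sharp asymptotic dependence of the worst-case iteration count on the order, the condition number and the tolerance (Theorem 4.1). For the class (1.1) itself, the guarantee of $\tilde\alpha$ survives up to a constant factor (Remark 4.5).

These are worst-case results at a prescribed tolerance or number of steps, with no restriction on $S$. For a fixed matrix, $\alpha^*$ still gives the best asymptotic rate.

Scaling $A$ and $\alpha$ together does not change the iteration matrix. Except in Remark 2.3, we therefore normalize
$$\lambda_{\min}(H)=1,\qquad \lambda_{\max}(H)=\kappa>1.$$
The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.

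## 2 The HSS Iteration

One HSS step consists of the two solves
$$(\alpha I+H)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+f,\qquad (\alpha I+S)x^{(k+1)}=(\alpha I-H)x^{(k+\frac12)}+f.$$
Put
$$D(\alpha)=(\alpha I-H)(\alpha I+H)^{-1},\quad U(\alpha)=(\alpha I-S)(\alpha I+S)^{-1},\quad T(\alpha)=D(\alpha)U(\alpha).$$
Then $U(\alpha)$ is unitary, and the iteration matrix is
$$\mathcal M(\alpha)=(\alpha I+S)^{-1}T(\alpha)(\alpha I+S).$$
We write $\rho(\alpha)=\rho(\mathcal M(\alpha))=\rho(T(\alpha))$. The three numbers
$$\|T(\alpha)^k\|,\qquad \|\mathcal M(\alpha)^k\|,\qquad \|A\mathcal M(\alpha)^kA^{-1}\|\tag{2.1}$$
are the worst $k$-step reduction factors, over all initial errors $e$, of $\|(\alpha I+S)e\|$, $\|e\|$ and $\|Ae\|$, respectively. The first of these norms is the weighted norm of [3].

Let
$$s(x)=\frac{x-1}{x+1},\qquad \tilde\sigma=s(\sqrt\kappa).$$
For $x>1$ we have $2/x\le\log(1/s(x))\le 2/(x-1)$. The singular values of $T(\alpha)$ are the numbers $|s(\alpha/\lambda)|$, where $\lambda$ runs over the eigenvalues of $H$. In particular, $\tilde\alpha=\sqrt\kappa$ gives the bound of [3]:
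$$\rho(\tilde\alpha)\le\|T(\tilde\alpha)\|=\tilde\sigma .$$

The following interval and determinant argument appear, for the matrices (1.1), in the proof of [2, Theorem 4.1].

**Lemma 2.1.** *Optimal parameters exist, and all of them lie in $(\kappa^{-1/2},\kappa^{3/2})$. If $\alpha^*$ is optimal and $\xi=\max\{\alpha^*,\kappa/\alpha^*\}$, then*
$$\rho(\alpha^*)\le\tilde\sigma,\qquad \|T(\alpha^*)\|=s(\xi),\qquad \xi<\kappa^{3/2}.$$
*If $\xi>\kappa$, then also $\|T(\alpha^*)^{-1}\|=1/s(\xi/\kappa)$.*

*Proof.* Outside the stated interval, all singular values of $T(\alpha)$ are at least $\tilde\sigma$, and one is larger. There we have $\rho(\alpha)\ge|\det T(\alpha)|^{1/n}>\tilde\sigma\ge\rho(\tilde\alpha)$. Existence follows from the continuity of $\rho$. The norms are read off from the singular values. $\square$

Our examples prescribe a Cayley transform of $S$. Given a positive diagonal matrix $H$, a real orthogonal matrix $V$ and a number $q>0$, define
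$$t=t(\alpha)=\frac{q-\alpha}{q+\alpha},\qquad T_V(\alpha)=-D(\alpha)(tI+V)(I+tV)^{-1}.$$

**Lemma 2.2.** *The number $-z$ is an eigenvalue of $T_V(\alpha)$ if and only if*
$$\det\big((zI-tD)-(D-tzI)V\big)=0,\qquad D=D(\alpha).\tag{2.2}$$
*Let $R_\omega$ be the plane rotation through $\omega$, and let $V_\omega=V\otimes R_\omega$. For small $\omega>0$, the matrix*
$$A_\omega=H\otimes I_2+q(I+V_\omega)(I-V_\omega)^{-1}$$
*is real with symmetric part $H\otimes I_2$, and its matrix $U(\alpha)$ is $-(tI+V_\omega)(I+tV_\omega)^{-1}$. As $\omega\to0$, its function $\rho(\alpha)$ tends to $\rho(T_V(\alpha))$, uniformly on compact subsets of $(0,\infty)$.*

*Proof.* Multiplying $zI+T_V(\alpha)$ on the right by $I+tV$ gives (2.2). For small $\omega>0$, the number $1$ is not an eigenvalue of $V_\omega$, so the second term of $A_\omega$ is defined and skew-symmetric. Substitution gives the formula for $U(\alpha)$. Thus $T(\alpha)\to T_V(\alpha)\otimes I_2$ uniformly on compact sets. Finally, the spectral radius is uniformly continuous on bounded sets of matrices of fixed order. $\square$

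**Remark 2.3.** We do not use the equations for $\alpha^*$ in [2], and they can miss the optimum. Take $A=\begin{bmatrix}4&1\\-1&1/4\end{bmatrix}$ and $C=(\alpha+\alpha^{-1})/2$. The eigenvalues of $\mathcal M(\alpha)$ are the zeros of
$$P(z)=(C+\tfrac{17}8)z^2-2(C-C^{-1})z+C-\tfrac{17}8 .$$
At $\alpha=1$ they are $\pm3/5$. For $1<C<15/2$ we have $P(3/5)=2(C-1)(2C-15)/(25C)<0$, and for $C\ge15/2$ the product of the zeros exceeds $9/25$. So $\alpha^*=1$ is the unique optimum, but it solves neither of the equations (3.3) and (3.4) in [2, Theorem 3.2]. The reason is that $(\operatorname{trace}/2)^2=|\det|$ forces two eigenvalues of equal modulus only when the determinant is nonnegative.

## 3 Two-By-Two Block Matrices

In this section we show that the bound on $\|T(\alpha^*)\|$ in Lemma 2.1 is sharp for any number of steps.

**Theorem 3.1.** *Let $\kappa>1$ and let $k\ge1$ be an integer. For every $\delta>0$ there is a real matrix*
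$$A=\begin{bmatrix}B&E\\-E^T&B\end{bmatrix},\tag{3.1}$$
*with $B$ diagonal and having exactly the eigenvalues $1$ and $\kappa$, with the following property. Every optimal parameter satisfies $\alpha^*>\kappa^{3/2}-\delta$, and at $\alpha=\alpha^*$ all three numbers (2.1) exceed $s(\kappa^{3/2})^k-\delta$. Consequently,*
$$\sup\|T(\alpha^*)^k\|=\left(\frac{\kappa^{3/2}-1}{\kappa^{3/2}+1}\right)^{k},$$
*where the supremum is over positive definite matrices of all orders whose Hermitian part has condition number $\kappa$, and over their optimal parameters.*

The example couples a weakly damped chain to a much longer, strongly damped chain. At one chosen parameter, everything that leaves the first chain must cross the second, which lowers the spectral radius. At smaller parameters the second chain can be bypassed.

*Proof.* The upper bound follows from Lemma 2.1. For the example, write $a=a(\alpha)=s(\alpha/\kappa)$ and $b=b(\alpha)=s(\alpha)$. Choose $\kappa<\alpha_1<q<\kappa^{3/2}$ such that
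$$\alpha_1>\kappa^{3/2}-\delta,\qquad s(\alpha_1)^k>s(\kappa^{3/2})^k-\delta/2.$$
Put $a_0=a(q)$, $b_0=b(q)$ and $\nu=(a_0^2+b_0^2)^{1/2}$. Since $0<a_0<\tilde\sigma$, we can fix $r\in(a_0,\tilde\sigma)$. Define $\alpha_0\in(\sqrt\kappa,\kappa)$ by $|a(\alpha_0)|=r$. On the interval $\mathcal I=[\alpha_0,\alpha_1]$ we have
$$|a|\le r<b,\qquad 0<t<1 .$$

**Step 1. The matrices $H$ and $V$.** Label the standard basis of $\mathbb R^{m+p+2}$ by $x_0,\dots,x_m,y_0,\dots,y_p$, and set $Hx_j=x_j$ and $Hy_j=\kappa y_j$. Define an orthogonal matrix $V$ by
$$Vx_j=x_{j+1}\ \ (1\le j<m),\qquad Vy_j=y_{j+1}\ \ (1\le j<p),$$
$$Vx_m=\frac{x_0+y_0}{\sqrt2},\quad Vy_p=\frac{x_0-y_0}{\sqrt2},\quad Vx_0=\frac{a_0x_1+b_0y_1}{\nu},\quad Vy_0=\frac{-b_0x_1+a_0y_1}{\nu}.$$
For $z\ne ta,tb$, put
$$u=\frac{a-tz}{z-ta},\qquad v=\frac{b-tz}{z-tb}.\tag{3.2}$$
Equation (2.2) becomes $F(z):=\det(I-\Delta V)=0$, where $\Delta x_j=vx_j$ and $\Delta y_j=uy_j$.

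Deleting the coordinates $x_m$ and $y_p$ from $\Delta V$ leaves a nilpotent matrix. The Schur complement onto these two coordinates therefore gives
$$F=\det\left(I_2-\frac1{\sqrt2\,\nu}\begin{bmatrix}v^m&0\\0&u^p\end{bmatrix}\begin{bmatrix}a_0v-b_0u&a_0v+b_0u\\ b_0v+a_0u&b_0v-a_0u\end{bmatrix}\right).$$
That is,
$$F=1-v^mg-u^p\big(\hat g+uv^{m+1}\big),\qquad g=\frac{a_0v-b_0u}{\sqrt2\,\nu},\quad \hat g=\frac{b_0v-a_0u}{\sqrt2\,\nu}.\tag{3.3}$$

**Step 2. The spectral radius exceeds $r$ on $\mathcal I$.** The ratio $w=a/b$ increases for $\alpha>\sqrt\kappa$, because
$$\frac{1-w}{1+w}=\frac{\alpha(\kappa-1)}{\alpha^2-\kappa}.$$
Let $\alpha\in\mathcal I$. At $z=b$ we have $v=1$ and $u=(w-t)/(1-tw)$. Hence $|u|<1$ and $u<w<a_0/b_0$, so that $0<g<1$ at $z=b$.

By compactness, there is $\eta>0$ such that, for all $\alpha\in\mathcal I$, the point $z_\alpha=b-\eta$ exceeds $\max\{r,tb\}$, and $|u|<1$ and $g>0$ hold at $z_\alpha$. At this point we also have
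$$v-1=\frac{(1+t)\eta}{z_\alpha-tb}>0.$$
These strict inequalities hold uniformly on $\mathcal I$. So for every sufficiently large $m$ we have $v^mg\ge2$ at $z_\alpha$ for all $\alpha\in\mathcal I$.

Fix such an $m$. For every sufficiently large $p$, (3.3) gives
$$F(z_\alpha)<0<F(b),\qquad \alpha\in\mathcal I .$$
The function $F$ is real and continuous on $[z_\alpha,b]$, so it has a zero there. Thus $\rho(T_V(\alpha))>r$ on $\mathcal I$.

**Step 3. The spectral radius is below $r$ at $q$.** At $\alpha=q$ we have $t=0$, $u=a_0/z$ and $v=b_0/z$, so $g$ vanishes identically. For $|z|\ge r$, (3.3) gives $|F-1|\le C(a_0/r)^p$, with $C$ independent of $p$ and $z$. Hence $\rho(T_V(q))<r$ for large $p$.

By Lemma 2.2, the conclusions of Steps 2 and 3 hold for $A_\omega$ when $\omega$ is small. Let $A'=A_\omega\oplus[\kappa]$. The last block gives $\rho(\alpha)\ge r$ for $\alpha\le\alpha_0$, and it contributes $a_0<r$ at $\alpha=q$. Therefore every optimal parameter of $A'$ lies in $(\alpha_1,\kappa^{3/2})$.

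**Step 4. Every parameter in $(\alpha_1,\kappa^{3/2})$ is slow.** We work in the block $A_\omega$. The unit vector
$$h=m^{-1/2}\sum_{j=1}^m(-1)^jx_j\otimes(1,0)^T$$
satisfies $Dh=bh$. For small $\omega$, it also satisfies $\|(I+V_\omega)h\|\le2/\sqrt m$. Moreover,
$$U-I=-(1+t)(I+tV_\omega)^{-1}(I+V_\omega),\qquad \frac{1+t}{1-|t|}=\max\{1,q/\alpha\}\le\sqrt\kappa .$$
Hence $Uh=h+O(m^{-1/2})$, and $T^jh=b^jh+O(m^{-1/2})$ for $0\le j\le k$. The constants in this step depend only on $\kappa$ and $k$.

Let $e=(\alpha I+S)^{-1}h$. We have
$$(\alpha I+S)^{-1}=\frac{I+U}{2\alpha},\qquad A_\omega(\alpha I+S)^{-1}=I+(H\otimes I_2-\alpha I)\frac{I+U}{2\alpha}.$$
Both matrices have norm at most $2$, and both map $h$ to $h/\alpha+O(m^{-1/2})$. So both $\mathcal M^je$ and $A_\omega\mathcal M^je$ equal $b^jh/\alpha+O(m^{-1/2})$ for $0\le j\le k$. All three numbers (2.1) are thus at least $s(\alpha_1)^k-O(m^{-1/2})$. They exceed $s(\kappa^{3/2})^k-\delta$ if $m$ was chosen large enough.

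**Step 5. The block form.** Write $A'=B+E$, with $B$ diagonal and $E$ skew-symmetric. Then (3.1) is orthogonally similar to $(B+E)\oplus(B-E)$. The matrices $T$ of these summands are $DU$ and $DU^T$, and $(DU^T)^T=UD$ has the same eigenvalues as $DU$. So (3.1) has the same optimal parameters as $A'$, and its numbers (2.1) are at least as large. $\square$

For example, let $\kappa=10^4$ and take the tolerance $10^{-6}$. In the weighted norm, $\tilde\alpha$ never needs more than $691$ steps. By Theorem 3.1, there is a real system with an initial vector for which $\alpha^*$ needs more than $6.9$ million steps.

## 4 Iteration Counts for n-By-n Matrices

The matrices of Section 3 may be very large. We now determine how much can be lost at a given order. For $0<\varepsilon\le1/2$, put $L=\log(1/\varepsilon)$ and
$$N(n,\kappa,\varepsilon)=\max_{A,\ \alpha^*}\ \min\{k\ge1:\|T(\alpha^*)^k\|\le\varepsilon\}.$$
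The maximum is over all positive definite $A\in\mathbb C^{n\times n}$ whose Hermitian part has condition number $\kappa$, and over their optimal parameters.

**Theorem 4.1.** *Suppose that $\kappa\to\infty$ and $n/L\to\infty$, with $0<\varepsilon\le1/2$ fixed or varying. Then*
$$N(n,\kappa,\varepsilon)=(1+o(1))\,\frac{\kappa^{3/2}L}{\pi}\arctan\frac{\pi n}{\kappa L}.\tag{4.1}$$
*The lower bound is achieved by real matrices with a unique optimal parameter. For these matrices it also holds when the count is defined by either of the other two numbers in (2.1).*

Under these hypotheses, $N\sim n\sqrt\kappa$ when $n\ll\kappa L$, and $N\sim\kappa^{3/2}L/2$ when $n\gg\kappa L$.

The proof rests on the next two results, which are established in Sections 6 and 5, respectively. Define
$$\Psi(\theta)=\frac{\pi\theta}2\cot\frac{\pi\theta}2,\qquad 0<\theta<1,$$
and note that $\Psi(\theta)\to1$ as $\theta\to0$.

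**Lemma 4.2.** *Let $T\in\mathbb C^{n\times n}$ satisfy $\|T\|\le1$ and $\rho(T)\le e^{-d}$. Let $0<\eta\le\min\{1,d/2\}$ and $L>0$. Then $\|T^k\|\le e^{-L}$ for some positive integer $k\le(n\Gamma+L+7)/\eta$, where*
$$\Gamma=\log\frac{\sinh((d+\eta)/2)}{\sinh((d-\eta)/2)}.\tag{4.2}$$
*If in addition $T$ is invertible and $\|T^{-1}\|<e^W$ with $d<W\le1$, the same conclusion holds with*
$$\Gamma=\log\frac{\sin(\pi(d+\eta)/(2W))}{\sin(\pi(d-\eta)/(2W))}+\frac\eta2.\tag{4.3}$$

**Proposition 4.3.** *Fix $\theta,\delta\in(0,1)$. For all sufficiently large $n$ and $\kappa$, there is a real positive definite matrix of order $n$ with the following properties. Its symmetric part has extreme eigenvalues $1$ and $\kappa$, and it has a unique optimal parameter. For every $\varepsilon\in(0,1/2]$, all three numbers (2.1) at this parameter exceed $\varepsilon$ whenever*
$$k\le(1-\delta)\min\{\theta\kappa^{3/2}L/2,\ n\sqrt\kappa\,\Psi(\theta)\}.\tag{4.4}$$

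*Proof of Theorem 4.1.* Put $\theta_0=(2/\pi)\arctan(\pi n/(\kappa L))$. The main term of (4.1) is
$$N_0=\theta_0\kappa^{3/2}L/2=n\sqrt\kappa\,\Psi(\theta_0).$$
Let $T=T(\alpha^*)$, let $\xi$ be as in Lemma 2.1, and set $d=\log(1/\tilde\sigma)\sim2/\sqrt\kappa$. Since $\|T\|=s(\xi)\le e^{-2/\xi}$, at most $\xi L/2+1$ steps are needed. In particular,
$$N\le\kappa^{3/2}L/2+1.\tag{4.5}$$

Next apply Lemma 4.2 with $\eta=\tau d$, where $\tau\in(0,1/2]$ is fixed. Then $(L+7)/\eta=o(n\sqrt\kappa)$, and (4.2) tends to $\log((1+\tau)/(1-\tau))$. Letting $\tau\to0$ afterwards gives
$$N\le(1+o(1))\,n\sqrt\kappa.\tag{4.6}$$

Now fix $\theta\in(0,1)$. If $\xi\le\theta\kappa^{3/2}$, then $\theta\kappa^{3/2}L/2+1$ steps suffice. Otherwise, for large $\kappa$, Lemma 2.1 gives $\|T^{-1}\|<e^W$ with $W=\log(1/s(\theta\sqrt\kappa))\sim d/\theta$. The quantity (4.3) then tends to
$$\log\frac{\sin(\pi\theta(1+\tau)/2)}{\sin(\pi\theta(1-\tau)/2)}=2\tau\Psi(\theta)+O(\tau^3).$$
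Letting $\tau\to0$ again, we obtain
$$N\le(1+o(1))\max\{\theta\kappa^{3/2}L/2,\ n\sqrt\kappa\,\Psi(\theta)\}.\tag{4.7}$$
Proposition 4.3 gives the reverse inequality with the minimum in place of the maximum.

It suffices to prove $N/N_0\to1$ along sequences on which $\theta_0$ has a limit $\theta_\infty$. There are three cases.

*Case 1.* If $0<\theta_\infty<1$, take $\theta=\theta_\infty$. Both entries of the maximum in (4.7), and of the minimum in (4.4), are asymptotic to $N_0$.

*Case 2.* If $\theta_\infty=1$, then $N_0\sim\kappa^{3/2}L/2$, and (4.5) is the upper bound. Since $n/(\kappa L)\to\infty$, the minimum in (4.4) is eventually its first entry for each fixed $\theta$. Let $\theta\to1$.

*Case 3.* If $\theta_\infty=0$, then $N_0\sim n\sqrt\kappa$, and (4.6) is the upper bound. For each fixed $\theta$, the minimum in (4.4) is eventually its second entry. Let $\theta\to0$.

In every case the lower bound comes from Proposition 4.3, which proves the remaining assertions. $\square$

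**Corollary 4.4.** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge2$, $\kappa\ge2$ and $0<\varepsilon\le1/2$,*
$$c_1\sqrt\kappa\,\min\{n+L,\kappa L\}\le N(n,\kappa,\varepsilon)\le c_2\sqrt\kappa\,\min\{n+L,\kappa L\}.$$

*Proof.* For $\kappa\ge2$ we have $2/\sqrt\kappa\le d<2$. With $\eta=d/2$, (4.2) equals $\log(1+2\cosh(d/2))<2$. Hence
$$N\le(2n+L+7)\sqrt\kappa.\tag{4.8}$$
Together with (4.5), this gives the upper bound.

The matrix $\operatorname{diag}(1,\kappa,\dots,\kappa)+iI$ has $\alpha^*=\sqrt\kappa$ and $\|T(\alpha^*)^k\|=\tilde\sigma^k$. So $N\ge(\sqrt\kappa-1)L/2$. This gives a lower bound of the required order along any sequence on which $\kappa$ or $n/L$ is bounded. Theorem 4.1 gives one when both tend to infinity. Every sequence has a subsequence of one of these types, so a uniform constant $c_1$ exists. $\square$

**Remark 4.5.** As observed in [2], a matrix (1.1) is unitarily similar to a direct sum of matrices of order at most two. The proof of (4.8) applies to each summand of $T(\alpha^*)$. So for $\kappa\ge2$, the optimal parameter of (1.1) needs at most $(L+11)\sqrt\kappa$ steps, whatever the order. Theorem 3.1 shows that no bound of this kind extends to (3.1).

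## 5 Proof of Proposition 4.3

The example has two main parts. A block of bounded order fixes the optimal parameter, and a large Toeplitz block is slow at that parameter.

**Lemma 5.1.** *Fix $\theta,\gamma\in(0,1)$ with $\theta<\gamma^2$. There is an integer $n_0$ such that, for all large $\kappa$, some real matrix $A_0$ of order $n_0$ has the following properties. Its symmetric part has extreme eigenvalues $1$ and $\kappa$, and each of its optimal parameters $\alpha_0$ satisfies*
$$\theta\kappa^{3/2}<\alpha_0<\theta\gamma^{-2}\kappa^{3/2},\qquad \rho(\alpha_0)\ge s(\gamma^2\sqrt\kappa).$$

*Proof.* Put
$$\mu=\theta\gamma^{-2}\kappa,\qquad q=\theta\kappa^2,\qquad r=s(\sqrt{\gamma\kappa})<\tilde\sigma .$$
For large $\kappa$ we have $1<\mu<\kappa$. Let $H=\operatorname{diag}(1,\mu,\dots,\mu)$ have order $p+1$, with $p$ even, and let $V$ be the cyclic permutation matrix. With $a=s(\alpha/\mu)$ and $b=s(\alpha)$, the determinant in (2.2) is
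$$\chi(z)=(z-tb)(z-ta)^p-(b-tz)(a-tz)^p .$$

First let $\sqrt\kappa\le\alpha\le\theta\kappa^{3/2}$, so that $|a|\le b$ and $0<t<1$. Since $p$ is even, $\chi(tb)\le0$. Also $\chi(b)\ge0$, because $(b-ta)^2-(a-tb)^2=(1-t^2)(b^2-a^2)\ge0$. So $\chi$ has a zero in $[tb,b]$, and for large $\kappa$,
$$\rho(T_V(\alpha))\ge tb\ge1-\frac{2\alpha}q-\frac2\alpha\ge1-\frac2{\sqrt\kappa}-\frac2{\theta\kappa^{3/2}}>r.\tag{5.1}$$
The third inequality follows from the convexity of $\alpha/q+1/\alpha$.

Next let $\alpha=\alpha_1:=\gamma\mu\sqrt\kappa$. Then $t=a=s(\gamma\sqrt\kappa)<r$. For $|z|\ge r$, the quantities (3.2) satisfy
$$|v|^2-1=\frac{(1-t^2)(b^2-|z|^2)}{|z-tb|^2},\qquad 1-|u|^2=\frac{(1-t^2)(|z|^2-a^2)}{|z-ta|^2}>0 .$$
Since $|z-tb|\ge r-a$ and $|z-ta|\le|z-tb|+1-a$, we get
$$|v|^2-1\le C(1-|u|^2),\qquad C=\frac{1-r^2}{r^2-a^2}\left(1+\frac{1-a}{r-a}\right)^2 .$$
As $\kappa\to\infty$, we have $1-a\sim2/(\gamma\sqrt\kappa)$ and $1-r\sim2/\sqrt{\gamma\kappa}$, so $C$ stays bounded. Fix an even $p$ that exceeds $C$ for all large $\kappa$. Then
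$$|vu^p|^2\le\exp\big((C-p)(1-|u|^2)\big)<1,$$
so $\chi(z)\ne0$. Thus $\rho(T_V(\alpha_1))<r$.

By Lemma 2.2, for small $\omega$ the spectral radius for $A_\omega$ is also below $r$ at $\alpha_1$ and above $r$ on the interval in (5.1). Let $A_0=A_\omega\oplus[\kappa]$, which has order $n_0=2p+3$. The last block gives $\rho(\alpha)\ge\tilde\sigma>r$ for $\alpha\le\sqrt\kappa$. At $\alpha_1$ it contributes $s(\theta\sqrt\kappa/\gamma)\in(0,r)$. Hence every optimal $\alpha_0$ exceeds $\theta\kappa^{3/2}$.

Finally, the smallest singular value of $T(\alpha_0)$ on the block $A_\omega$ is $s(\alpha_0/\mu)$. Therefore
$$s(\gamma^2\sqrt\kappa)<s(\alpha_0/\mu)\le\rho(\alpha_0)<s(\sqrt\kappa),$$
which gives the other two inequalities. $\square$

Let $Z_m$ be the nilpotent lower shift matrix of order $m$.

**Lemma 5.2.** *Let $\varphi$ be analytic near the closed unit disk, with real Taylor coefficients. Suppose that $\operatorname{Re}\varphi\ge0$ on the disk, $\varphi(1)=0$, and $c=-\varphi'(1)>0$. Fix $\lambda\in(0,1)$. Then $\|\exp(-\tau\varphi(Z_m))\|\to1$ as $m\to\infty$, uniformly for $0\le\tau\le\lambda m/c$.*

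*Proof.* Identify $\mathbb C^m$ with the polynomials of degree less than $m$, with the normalized $L^2$ norm on $|w|=1$. The matrix $\exp(-\tau\varphi(Z_m))$ multiplies by $e^{-\tau\varphi}$ and truncates the Taylor series, so its norm is at most $1$.

Let $\ell=\lceil m^{2/3}\rceil$, and let $x$ be the polynomial $\sum_{j=0}^{\ell}\min\{j,\ell-j\}w^j$ scaled to have norm $1$. Then $\|(1-w)x\|=O(1/\ell)$ and $\|wx'\|\le\ell$. On the unit circle,
$$\operatorname{Re}\varphi(w)=O(|1-w|^2),\qquad w\varphi'(w)+c=O(|1-w|).$$
The first estimate holds because $\operatorname{Re}\varphi$ is a smooth even function of $\arg w$ that vanishes at $0$.

Put $y=e^{-\tau\varphi}x=\sum_jy_jw^j$. Since $|e^{-\tau\varphi}|^2\ge1-2\tau\operatorname{Re}\varphi$, we have $\|y\|^2\ge1-O(m/\ell^2)\to1$. Moreover,
$$\Big(\sum_j(j-c\tau)^2|y_j|^2\Big)^{1/2}=\big\|e^{-\tau\varphi}\big(wx'-\tau(w\varphi'+c)x\big)\big\|=O(\ell+m/\ell).$$
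For $j\ge m$ we have $j-c\tau\ge(1-\lambda)m$, so $\sum_{j\ge m}|y_j|^2\to0$. The truncation of $y$ therefore has norm tending to $1$. $\square$

*Proof of Proposition 4.3.* Choose $\beta>\tan(\pi\theta/2)$ with
$$(1-\delta)\beta\le(1-\delta/2)\tan(\pi\theta/2).\tag{5.2}$$
The function
$$\Phi(w)=\frac2{\pi\theta}\arctan\left(\beta\,\frac{1-w}{1+w}\right)$$
maps the open unit disk into the strip $0<\operatorname{Re}\Phi<1/\theta$. It is analytic at $w=1$, with $\Phi(1)=0$ and $\Phi'(1)=-\beta/(\pi\theta)$, and it satisfies $\Phi(0)>1$. Put
$$\varphi(w)=\gamma^3\,\Phi(\gamma w+1-\gamma),$$
where $\gamma<1$ is so close to $1$ that $\gamma^2>\theta$ and $\varphi(0)>\gamma^{-2}$. Then $\varphi$ satisfies the hypotheses of Lemma 5.2, with
$$c<\frac{\beta}{\pi\theta},\qquad 0\le\operatorname{Re}\varphi\le\frac{\gamma^3}\theta .$$

Take $A_0$ from Lemma 5.1. Let $\alpha_0$ be its smallest optimal parameter and $\rho_0$ its optimal spectral radius. Set $m=n-n_0-1$, $b=s(\alpha_0)$, and
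$$T_1=b\exp\left(-\frac2{\sqrt\kappa}\varphi(Z_m)\right).$$
Note that $\log(1/b)=O(\kappa^{-3/2})$. The matrix $T_1$ is real and triangular. Since $\varphi(0)>\gamma^{-2}$, for large $\kappa$ we have
$$\rho(T_1)\le e^{-2\varphi(0)/\sqrt\kappa}\le s(\gamma^2\sqrt\kappa)\le\rho_0 .$$

The symmetric part of $\varphi(Z_m)$ is a Toeplitz matrix with symbol $\operatorname{Re}\varphi$, so its spectrum lies in $[0,\gamma^3/\theta]$. The singular values of $T_1$ are therefore at most $b$. For large $\kappa$ they are at least
$$b\exp\left(-\frac{2\gamma^3}{\theta\sqrt\kappa}\right)\ge s(\theta\gamma^{-2}\sqrt\kappa)\ge s(\alpha_0/\kappa).$$

Let $T_1=D_1U_1$ be the polar decomposition. Since $\|\varphi(Z_m)\|\le\max_{|w|=1}|\varphi(w)|$, each of $T_1$, $D_1$ and $U_1$ equals $I+O(\kappa^{-1/2})$, uniformly in $m$. Define
$$H_1=\alpha_0(I-D_1)(I+D_1)^{-1},\qquad S_1=\alpha_0(I-U_1)(I+U_1)^{-1},\qquad A_1=H_1+S_1 .$$
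Then $H_1$ is real symmetric with spectrum in $[1,\kappa]$, and $S_1$ is real skew-symmetric. The matrix $T(\alpha_0)$ of $A_1$ is $T_1$.

Because $s(\alpha_0/\kappa)\le\rho_0\le s(\alpha_0)$, there is $\lambda_0\in[1,\kappa]$ with $s(\alpha_0/\lambda_0)=\rho_0$. Let
$$A=A_0\oplus[\lambda_0]\oplus A_1 .$$
For this matrix, $\rho(\alpha_0)=\rho_0$. The first block gives $\rho(\alpha)>\rho_0$ for $\alpha<\alpha_0$, and the second does so for $\alpha>\alpha_0$. Hence $\alpha_0$ is the unique optimal parameter of $A$.

Let $k$ satisfy (4.4). For large $\kappa$ we have $b^k\ge e^{-(1-\delta/2)L}$. By (5.2), for large $n$,
$$\frac{2k}{\sqrt\kappa}\le(1-\delta/2)\frac{n\pi\theta}{\beta}\le(1-\delta/4)\frac mc .$$
Lemma 5.2 and $L\ge\log2$ now give, uniformly in $k$ and $\varepsilon$,
$$\|T_1^k\|\ge(1-o(1))\,b^k\ge(1-o(1))\,2^{\delta/2}\varepsilon .$$

It remains to treat the other two norms. We have
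$$(\alpha_0I+S_1)^{-1}=\frac{I+U_1}{2\alpha_0},\qquad A_1(\alpha_0I+S_1)^{-1}=(I+D_1)^{-1}(I-T_1).$$
So the iteration matrix $\mathcal M_1$ of $A_1$ at $\alpha_0$ satisfies
$$\mathcal M_1^k=(I+U_1)T_1^k(I+U_1)^{-1},\qquad A_1\mathcal M_1^kA_1^{-1}=(I+D_1)^{-1}T_1^k(I+D_1).$$
Both similarities have condition number $1+O(\kappa^{-1/2})$. Thus all three numbers (2.1) exceed $\varepsilon$ when $n$ and $\kappa$ are large. $\square$

## 6 Proof of Lemma 4.2

We reduce $z^k$ modulo a Blaschke product that annihilates $T$. This method is classical for the disk; see Pták and Young [11], Nikolski [10], and Szehr, Reeb and Wolf [12]. To use the bound on $T^{-1}$, we also apply it on an annulus.

Let $X$ be the closed unit disk in the case (4.2), and the annulus $e^{-W}\le|z|\le1$ in the case (4.3). For every function $R$ analytic near $X$,
$$\|R(T)\|\le(2+2/\sqrt3)\max_{\partial X}|R|.\tag{6.1}$$
For the disk, this follows from von Neumann's inequality. For the annulus we use [1, Theorem 1.2]: if $\varrho>1$ and $\|Y\|,\|Y^{-1}\|\le\varrho$, then $\|R(Y)\|$ is at most $2+2/\sqrt3$ times the maximum of $|R|$ on $\varrho^{-1}\le|z|\le\varrho$, for every rational $R$ without poles there. Take $Y=e^{W/2}T$ and $\varrho=e^{W/2}$, and pass to analytic $R$ by Runge's theorem.

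The eigenvalues $z_1,\dots,z_n$ of $T$ lie in the interior of $X$. We **claim** that there is a function $B$, analytic near $X$, that vanishes at these points with their multiplicities and satisfies
$$|B|\le1\ \text{ on }X,\qquad |B(\zeta)|\ge e^{-1-n\Gamma}\ \text{ for }|\zeta|=e^{-\eta}.\tag{6.2}$$

For the disk, take $B(z)=\prod_j(z-z_j)/(1-\bar z_jz)$. At $\zeta$, each factor has modulus at least
$$\frac{e^{-\eta}-e^{-d}}{1-e^{-\eta-d}}=e^{-\Gamma}.$$

For the annulus, let $G$ be its Green function. There are $\gamma\in[0,1)$ and a single-valued analytic function $B$ with
$$|B(z)|=|z|^\gamma\exp\Big(-\sum_jG(z,z_j)\Big).$$
Here $\gamma$ is chosen to make the period of the conjugate of $\log|B|$ around the hole a multiple of $2\pi$. Since $|B|$ is constant on each boundary circle, $B$ extends across $\partial X$ by reflection. To prove (6.2), it remains to show that $G(\zeta,z_j)\le\Gamma$.

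The map $w\mapsto e^{-w}$ covers the open annulus by the strip $0<\operatorname{Re}w<W$, whose Green function is
$$\log\left|\frac{\sin(\pi(w+\bar w')/(2W))}{\sin(\pi(w-w')/(2W))}\right| .$$
Write $|z_j|=e^{-d_j}$ with $d\le d_j<W$, and put $x=\pi d_j/(2W)$ and $h=\pi\eta/(2W)$. Then $0<h<x<\pi/2$. Summing over the preimages of $z_j$ gives
$$G(\zeta,z_j)=\frac12\sum_{l\in\mathbb Z}\log\left(1+\frac{\sin2x\,\sin2h}{\sin^2(x-h)+\sinh^2(\pi y_l/(2W))}\right),$$
where $y_l=y_0+2\pi l$ for some $y_0\in[-\pi,\pi]$.

The contribution of $l=0$ is at most
$$\log\frac{\sin(x+h)}{\sin(x-h)}=\log\frac{\tan x+\tan h}{\tan x-\tan h}.$$
This decreases in $x$, so it is at most the first term of (4.3). The other terms contribute at most
$$\sum_{l\ne0}\frac{2d_j\eta}{y_l^2}\le\frac{4\eta}{\pi^2}\sum_{l\ge1}\frac1{(2l-1)^2}=\frac\eta2 .$$
This proves the claim.

Now let $m=\lceil1/\eta\rceil$ and $k\ge m$, and define
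$$R(z)=\frac1{2\pi i\,m}\oint_{|\zeta|=e^{-\eta}}\zeta^k\,\frac{1-B(z)/B(\zeta)}{\zeta-z}\sum_{j=0}^{m-1}\Big(\frac z\zeta\Big)^j\,d\zeta .$$
The singularity at $z=\zeta$ is removable, so $R$ is analytic near $X$. Since $B(T)=0$, Cauchy's formula gives $R(T)=m^{-1}\sum_{j<m}T^jT^{k-j}=T^k$.

Let $z\in\partial X$. As $m\eta\le2$, the geometric sum has modulus at most $(1+e^2)|\zeta|/|\zeta-z|$. The mean of $|\zeta|^2/|\zeta-z|^2$ over the contour is
$$\frac{|\zeta|^2}{\big||\zeta|^2-|z|^2\big|}\le\frac1{1-e^{-2\eta}}\le1+\frac1{2\eta}\le\frac{3m}2,$$
where on the inner boundary circle we used $W-\eta\ge\eta$. By (6.2),
$$|R(z)|\le3e(1+e^2)\,e^{n\Gamma-k\eta}.$$
With (6.1), this gives $\|T^k\|\le e^{6+n\Gamma-k\eta}$. The integer $k=\lceil(n\Gamma+L+6)/\eta\rceil$ is at least $m$ and at most $(n\Gamma+L+7)/\eta$, and it satisfies $\|T^k\|\le e^{-L}$. $\square$

## References

[1] C. Badea, B. Beckermann and M. Crouzeix, Intersections of several disks of the Riemann sphere as $K$-spectral sets, *Commun. Pure Appl. Anal.*, 8(2009), 37-54.

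[2] Z.-Z. Bai, G.H. Golub and C.-K. Li, Optimal parameter in Hermitian and skew-Hermitian splitting method for certain two-by-two block matrices, *SIAM J. Sci. Comput.*, 28(2006), 583-603. Statements and numbering refer to the version of October 30, 2005.

[3] Z.-Z. Bai, G.H. Golub and M.K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.*, 24(2003), 603-626.

[4] M. Benzi, M.J. Gander and G.H. Golub, Optimization of the Hermitian and skew-Hermitian splitting iteration for saddle-point problems, *BIT*, 43(2003), 881-900.

[5] F. Chen, On choices of iteration parameter in HSS method, *Appl. Math. Comput.*, 271(2015), 832-837.

[6] M. Eiermann, Fields of values and iterative methods, *Linear Algebra Appl.*, 180(1993), 167-197.

[7] A. Hadjidimos and P. Stratis, Minimization of the spectral norm of the SOR operator in a mixed case, *Electron. Trans. Numer. Anal.*, 28(2007), 78-94.

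[8] Y.-M. Huang, A practical formula for computing optimal parameters in the HSS iteration methods, *J. Comput. Appl. Math.*, 255(2014), 142-149.

[9] K. Morikuni, Multistep matrix splitting iteration preconditioning for singular linear systems, arXiv:1504.01713.

[10] N. Nikolski, Condition numbers of large matrices and analytic capacities, *St. Petersburg Math. J.*, 17(2006), 641-682.

[11] V. Pták and N.J. Young, Functions of operators and the spectral radius, *Linear Algebra Appl.*, 29(1980), 357-392.

[12] O. Szehr, D. Reeb and M.M. Wolf, Spectral convergence bounds for classical and quantum Markov processes, *Comm. Math. Phys.*, 333(2015), 565-595.

[13] L.N. Trefethen and M. Embree, Spectra and Pseudospectra, *Princeton University Press*, Princeton, 2005.

[14] Q. Zou and F. Magoulès, Parameter estimation in the Hermitian and skew-Hermitian splitting method using gradient iterations, arXiv:1909.01481.
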